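\documentclass[12pt]{article}

\usepackage{latexsym,amsmath,amssymb,amsfonts}

\def\smskip{\par\vskip 5 pt}
\def\QED{\hfill $\Box$\smskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}

{\Large \bf Primal-Dual Method with Doubling Penalties:}

\vspace{5pt}

{\Large \bf Optimization over Changing Networks}

\vspace{5pt}

{\Large \bf in Diameter Time}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\hrule

\vspace{10pt}

{\bf Abstract:} We describe a primal-dual method for convex problems with
changing linear constraints. It erases every multiplier that becomes too large
and doubles the penalty of its constraint. For an arbitrary switching sequence,
the residual accumulated by each constraint while it stays available has a
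logarithmic bound. We apply this property to networks of $m$ agents in which any
$T$ consecutive rounds share an unknown connected subgraph of diameter $d$,
all the other links being arbitrary. If $T\geq Cd\log m$, the agents find an
average with relative accuracy $\varepsilon$ in $O(d\log m\log(1/\varepsilon))$
rounds. They solve non-smooth convex problems in $O(d/\varepsilon)$ rounds up to
logarithms, which is optimal even for fixed networks. The condition on $T$ is sharp
up to the logarithm, since for $T$ close to $d/2$ any method may need $m/6$ rounds.

{\bf Key words:} Convex optimization, changing constraints, primal-dual method,
multi-agent optimization, $T$-interval connectivity, average consensus,
communication complexity.

\vspace{10pt}

\hrule

\vspace{10pt}

{\em MS Classification:} {65K05, 90C25, 90C60, 68M14, 68W15, 93A14}


\section{Introduction}\label{sc:1}

Many large convex optimization problems have the form
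$$
 \min \limits _{x \in X,\ Ax=b} \to f(x),
$$
where the linear system is redundant and only a changing part of it is accessible
at each iteration. The main example is a network of $m$ agents, in which every working
link supplies an equation $x_{u}=x_{v}$. Konnov \cite{Kon22} proposed a primal-dual
method for such problems that sets the multipliers of inaccessible constraints
to zero. In order to apply it to a general network problem he assumed a connected subgraph
that is never switched off and a bound on all the vertex degrees. It is natural to ask
how long a connected subgraph really has to last, and how much the other links cost.

The known complexity bounds for optimization are stated through the condition number
$\chi$ of the graph Laplacians. The number of rounds is proportional to $\sqrt{\chi}$ for a fixed
network \cite{SBB17,SBB18} and to $\chi$ for a connected network that changes
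arbitrarily \cite{KGG21,KBG24}. The factor $\sqrt{\chi}$ is retained if there is a
permanent connected subgraph \cite{MRK23}. The factor $\sqrt{\chi}+\chi/T$ was
recently obtained in \cite{DNY26} for networks that stay frozen for $T$ rounds at a time,
each change being announced to all the agents. On a known permanent
graph of diameter $d$, however, an average is found in $2d$ rounds along a spanning tree.
We always have $d=O(\sqrt{\chi}\log m)$ \cite{CFM94}, and the gap can be large:
two equal cliques joined by one link have $d=3$, whereas $\chi\geq m/4$ for all link weights.

In this paper we show that an unknown and temporary subgraph is nearly as good as a known
permanent tree. We use the $T$-interval connectivity model from \cite{KLO10}, in which any $T$
consecutive rounds share a connected subgraph. If the diameter of this subgraph is at most $d$ and
$T\geq Cd\log m$, then the error of averaging can be halved every $O(d\log m)$
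rounds (Theorem \ref{thm:2}). Hence $d$ replaces $\chi$ and $\sqrt{\chi}$ in the
complexity of convex optimization, up to logarithms (Theorem \ref{thm:3}). The method is deterministic, each
agent broadcasts one vector per round, and no degree bound is needed. The best previous
deterministic bound of this type known to us is $O(d^{3}\log^{2}m)$ rounds for summation,
under the condition $T\geq Cd^{2}\log^{2}m$ \cite{JY20}. Our number of rounds and
our condition on $T$ are both optimal up to logarithms (Theorem \ref{thm:4}). The upper bounds follow from one estimate
for general changing constraints (Theorem \ref{thm:1}), which is obtained by
erasing multipliers on purpose.


\section{The problem with changing constraints and auxiliary properties}\label{sc:2}

Set $M=\{1,\dots,m\}$ and $L=\{1,\dots,l\}$, and let $x=(x_{j})_{j\in M}$ with
$x_{j}\in\mathbb{R}^{n}$. We consider the problem
\begin{equation} \label{eq:2.1}
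 \min \limits _{x \in D} \to f (x), \qquad
 D=\left\{x\in X \ | \ A_{i}x=b_{i}, \ i\in L\right\},
\end{equation}
where $A_{i}x=\sum_{j\in M}A_{ij}x_{j}$ and all $A_{ij}$ are $n\times n$ matrices.
As in \cite{Kon22}, $f^{*}$ is the optimal value in (\ref{eq:2.1}), $f^{**}$
is the minimal value of $f$ on $X$, and
$$
 \mathcal{L}(x,y)=f(x)+\langle y,Ax-b\rangle, \qquad y=(y_{i})_{i\in L}.
$$
Vector norms are Euclidean, $a_{ij}=\|A_{ij}\|$ is the spectral norm, and $\log$
denotes the binary logarithm. Our assumptions are the following.
\begin{enumerate}
\item[{\bf (A1)}] The function $f:\mathbb{R}^{mn}\to\mathbb{R}$ is convex, the set $X$ is convex and
compact, and $D\neq\varnothing$.
\item[{\bf (A2)}] $\sum_{j\in M}a_{ij}=1$ for each $i\in L$, and we know a number $\rho>0$ such that
$\|x_{j}-x'_{j}\|\leq\rho$ for all $x,x'\in X$ and $j\in M$.
\end{enumerate}
The first part of (A2) only fixes the scale of each equation. Note that $\rho$ bounds the
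separate blocks, so the diameter of $X$ may be $\rho\sqrt{m}$.

At iteration $k$ only the constraints from some set $I_{k}\subseteq L$ are available.
These sets are arbitrary, and $I_{k}$ may depend on everything computed before it is revealed.
By an interval we mean a finite set of consecutive iteration numbers.

\begin{definition} \label{def:1}
A constraint $i$ persists on an interval $\Delta$ if $i\in I_{k}$ for all $k\in\Delta$.
A set $J\subseteq L$ is basic if the equations with indices in $J$ imply $Ax=b$.
\end{definition}

\begin{lemma} \label{lm:1} \hfill
\begin{description}
\item{(i)} Under (A1)--(A2), $\|A_{i}x-b_{i}\|\leq\rho$ for all $x\in X$ and $i\in L$.
\item{(ii)} Let $\sum_{j}a_{ij}=1$ and $\beta_{i}>0$ for all $i$. Take $u\in\mathbb{R}^{ln}$ and
$\alpha_{j}\geq 2\sum_{i:\,u_{i}\neq \mathbf{0}}a_{ij}\beta_{i}$, $j\in M$. Then
$$
2|\langle u,Az\rangle|\leq \frac12\sum_{i\in L}\frac{\|u_{i}\|^{2}}{\beta_{i}}
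+\sum_{j\in M}\alpha_{j}\|z_{j}\|^{2} \quad \forall z\in\mathbb{R}^{mn}.
$$
\end{description}
\end{lemma}
{\bf Proof.} We have $\|A_{i}z\|\leq\sum_{j}a_{ij}\|z_{j}\|$. Taking $z=x-x'$ with $x'\in D$
gives (i). By convexity, $\|A_{i}z\|^{2}\leq\sum_{j}a_{ij}\|z_{j}\|^{2}$. Part (ii) now follows by summing
the inequalities
$2|\langle u_{i},A_{i}z\rangle|\leq\|u_{i}\|^{2}/(2\beta_{i})+2\beta_{i}\|A_{i}z\|^{2}$
over all $i$ with $u_{i}\neq\mathbf{0}$.
\QED


\section{Primal-dual method with doubling penalties}\label{sc:3}

Each constraint $i$ will have its own penalty $\beta_{i}$, and each block $j$ its own proximal
coefficient $\alpha_{j}$. The natural Lyapunov function is then
$$
\sum_{j\in M}\alpha_{j}\|x_{j}-x^{*}_{j}\|^{2}+\sum_{i\in L}\|y_{i}\|^{2}/\beta_{i}.
$$
Doubling $\beta_{i}$ forces us to increase the coefficients $\alpha_{j}$, which raises this function by
$O(\rho^{2}\beta_{i})$. Erasing $y_{i}$ lowers it by $\|y_{i}\|^{2}/\beta_{i}$. Hence a large enough
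multiplier pays for the doubling of its own penalty.

\medskip
\noindent {\bf Method (DPM).}
{\em Step 0:} Choose the number of iterations $N$, a point $x^{0}\in X$, a number $\beta>0$, and numbers
$\alpha^{0}_{j}\geq 2\beta\sum_{i\in L}a_{ij}$, $j\in M$. Set $\beta^{0}_{i}=\beta$ for $i\in L$,
$y^{-1}=y^{0}=\mathbf{0}$, $k=1$.

{\em Step 1:} Find a minimizer $x^{k}$ over $X$ of the function
$$
\mathcal{L}(x,2y^{k-1}-y^{k-2})+0.5\sum_{j\in M}\alpha^{k-1}_{j}\|x_{j}-x^{k-1}_{j}\|^{2}.
$$

{\em Step 2:} Receive $I_{k}$. For each $i\in L$ use the first applicable rule:
\begin{description}
\item{(a)} if $\|y^{k-1}_{i}\|>3\rho\beta^{k-1}_{i}$, set $y^{k}_{i}=\mathbf{0}$ and $\beta^{k}_{i}=2\beta^{k-1}_{i}$;
\item{(b)} if $i\notin I_{k}$, set $y^{k}_{i}=\mathbf{0}$ and $\beta^{k}_{i}=\beta^{k-1}_{i}$;
\item{(c)} set $y^{k}_{i}=y^{k-1}_{i}+\beta^{k-1}_{i}r^{k}_{i}$ and $\beta^{k}_{i}=\beta^{k-1}_{i}$, where
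$r^{k}_{i}=A_{i}x^{k}-b_{i}+e^{k}_{i}$.
\end{description}

{\em Step 3:} Set $\alpha^{k}_{j}=\alpha^{k-1}_{j}+2\sum_{i\in L}a_{ij}(\beta^{k}_{i}-\beta^{k-1}_{i})$, $j\in M$.
If $k<N$, increase $k$ by one and go to Step 1. Otherwise return
$$
\bar x=\frac1N\sum_{k=1}^{N}x^{k}, \qquad \bar y=\frac1N\sum_{k=1}^{N}y^{k}.
$$

The vectors $e^{k}_{i}$ are errors, which we admit in order to round messages later. We always suppose that
\begin{equation} \label{eq:3.1}
\|e^{k}_{i}\|\leq\rho/(10N).
\end{equation}
For the analysis we put $e^{k}_{i}=\mathbf{0}$ and $r^{k}_{i}=A_{i}x^{k}-b_{i}$ in cases (a) and (b).
The vector $A^{\top}y^{k}$ involves only the constraints from $I_{k}$ and can be stored, so
Step 1 does not call on unavailable constraints.

Let us set $u^{k}=y^{k}-y^{k-1}$ and
$$
\|z\|^{2}_{k}=\sum_{j\in M}\alpha^{k}_{j}\|z_{j}\|^{2}, \qquad
U=\sum_{k=1}^{N}\sum_{i\in L}\frac{\|u^{k}_{i}\|^{2}}{\beta^{k-1}_{i}}.
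$$

\begin{proposition} \label{pro:1}
Let (A1)--(A2) hold. Then for every $x\in X$
\begin{equation} \label{eq:3.2}
2N\{f(\bar x)-\mathcal{L}(x,\bar y)\}+U/2\leq V(x)+2\sum_{k=1}^{N}\langle y^{k},e^{k}\rangle,
\end{equation}
where
$$
V(x)=\|x^{0}-x\|^{2}_{0}+\sum_{k=1}^{N-1}\left(\|x^{k}-x\|^{2}_{k}-\|x^{k}-x\|^{2}_{k-1}\right).
$$
\end{proposition}
{\bf Proof.} Since $2y^{k-1}-y^{k-2}=y^{k}-(u^{k}-u^{k-1})$, the optimality condition in Step 1 gives
\begin{multline*}
2\{f(x^{k})-f(x)+\langle y^{k},A(x^{k}-x)\rangle\}\leq 2\langle u^{k}-u^{k-1},A(x^{k}-x)\rangle \\
+\|x^{k-1}-x\|^{2}_{k-1}-\|x^{k}-x\|^{2}_{k-1}-\|x^{k}-x^{k-1}\|^{2}_{k-1}.
\end{multline*}
Step 3 preserves the inequalities $\alpha^{k}_{j}\geq2\sum_{i}a_{ij}\beta^{k}_{i}$, and
$\alpha^{k}_{j}$ does not decrease in $k$. Summing by parts with $u^{0}=\mathbf{0}$ and using
Lemma \ref{lm:1} (ii), we obtain
\begin{align*}
2\sum_{k=1}^{N}\langle u^{k}-u^{k-1},A(x^{k}-x)\rangle
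&=2\langle u^{N},A(x^{N}-x)\rangle-2\sum_{k=1}^{N-1}\langle u^{k},A(x^{k+1}-x^{k})\rangle\\
&\leq U/2+\|x^{N}-x\|^{2}_{N-1}+\sum_{k=1}^{N-1}\|x^{k+1}-x^{k}\|^{2}_{k}.
\end{align*}
Therefore,
\begin{equation} \label{eq:3.3}
2\sum_{k=1}^{N}\{f(x^{k})-f(x)+\langle y^{k},A(x^{k}-x)\rangle\}\leq V(x)+U/2.
\end{equation}

In Step 2 we have either $y^{k}_{i}=\mathbf{0}$, or $u^{k}_{i}=\beta^{k-1}_{i}r^{k}_{i}$ and
$\beta^{k}_{i}=\beta^{k-1}_{i}$. In both cases
$$
2\langle y^{k}_{i},r^{k}_{i}\rangle=\frac{2\langle y^{k}_{i},u^{k}_{i}\rangle}{\beta^{k-1}_{i}}
=\frac{\|y^{k}_{i}\|^{2}}{\beta^{k}_{i}}-\frac{\|y^{k-1}_{i}\|^{2}}{\beta^{k-1}_{i}}
+\frac{\|u^{k}_{i}\|^{2}}{\beta^{k-1}_{i}},
$$
hence $2\sum_{k}\langle y^{k},r^{k}\rangle\geq U$. It remains to substitute
$A(x^{k}-x)=r^{k}-e^{k}-(Ax-b)$ in (\ref{eq:3.3}) and to use the convexity of $f$.
\QED

This proof uses neither the boundedness of $X$ nor the value of the threshold in rule (a).
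It uses the size of the coefficients $\alpha^{k}_{j}$ only through Lemma \ref{lm:1} (ii).

We now obtain the basic property of (DPM). Set
$$
\bar\alpha=\sum_{j\in M}\alpha^{0}_{j}, \qquad
h=\log\left(1+\frac{\bar\alpha}{\beta}+\frac{2N(f^{*}-f^{**})}{\beta\rho^{2}}\right).
$$

\begin{theorem} \label{thm:1}
Let (A1)--(A2) hold. Then, for any sets $I_{1},\dots,I_{N}$:
\begin{description}
\item{(i)} $f(\bar x)\leq\mathcal{L}(x,\bar y)+\bar\alpha\rho^{2}/N$ for all $x\in X$;
\item{(ii)} each penalty is doubled at most $h$ times;
\item{(iii)} if a constraint $i$ persists on an interval $\Delta\subseteq\{1,\dots,N\}$, then
$$
\Big\|\sum_{k\in\Delta}(A_{i}x^{k}-b_{i})\Big\|\leq(6h+11)\rho.
$$
\end{description}
\end{theorem}
{\bf Proof.} Let $S=\sum_{i}(\beta^{N}_{i}-\beta)$. We estimate the terms of (\ref{eq:3.2}) through $S$.
By (A2) and Step 3,
$$
V(x)\leq\rho^{2}\sum_{j\in M}\alpha^{N}_{j}=\rho^{2}(\bar\alpha+2S).
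$$
Whenever rule (a) is applied, $u^{k}_{i}=-y^{k-1}_{i}$ and
$\|u^{k}_{i}\|^{2}/\beta^{k-1}_{i}>9\rho^{2}(\beta^{k}_{i}-\beta^{k-1}_{i})$. Hence $U\geq9\rho^{2}S$.
Rule (c) is applied only if $\|y^{k-1}_{i}\|\leq3\rho\beta^{k-1}_{i}$, so Lemma \ref{lm:1} (i) and
(\ref{eq:3.1}) give
\begin{equation} \label{eq:3.4}
\|y^{k}_{i}\|\leq5\rho\beta^{k}_{i} \quad \mbox{for all } i \mbox{ and } k.
\end{equation}
Since $\bar\alpha\geq2l\beta$, the last term in (\ref{eq:3.2}) is at most
$\rho^{2}\sum_{i}\beta^{N}_{i}\leq\rho^{2}(S+\bar\alpha/2)$. Combining these bounds yields
\begin{equation} \label{eq:3.5}
2N\{f(\bar x)-\mathcal{L}(x,\bar y)\}+1.5\rho^{2}S\leq1.5\rho^{2}\bar\alpha \quad \forall x\in X,
\end{equation}
which implies (i).

Let $x$ in (\ref{eq:3.5}) be a solution of (\ref{eq:2.1}). Then $\mathcal{L}(x,\bar y)=f^{*}$ and
$f(\bar x)\geq f^{**}$, hence $S\leq\bar\alpha+2N(f^{*}-f^{**})/\rho^{2}$. It follows that
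$\beta^{N}_{i}\leq\beta+S\leq2^{h}\beta$, and (ii) is true.

The interval $\Delta$ in (iii) contains at most $h$ iterations at which $\beta_{i}$ is doubled. Each of them
contributes at most $\rho$ to the sum. The other iterations form at most $h+1$ intervals on which only rule (c)
is applied. On such an interval the sum of the vectors $r^{k}_{i}$ equals the increment of $y_{i}/\beta_{i}$.
By (\ref{eq:3.4}), its norm is at most $10\rho$ for the first interval. It is at most $5\rho$ for the others,
since they start from $y_{i}=\mathbf{0}$. The errors add at most $\rho/10$, and (iii) follows.
\QED

In the setting of \cite{Kon22}, where one basic set is always available, we obtain a rate of convergence.

\begin{corollary} \label{cor:1}
Let (A1)--(A2) hold. Suppose that a basic set $J$ is contained in all $I_{k}$ and that the problem with the
constraints from $J$ has Lagrange multipliers $y^{*}_{i}$, $i\in J$. Then
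$$
\max_{i\in J}\|A_{i}\bar x-b_{i}\|\leq\frac{(6h+11)\rho}{N}, \qquad
-\frac{(6h+11)\rho}{N}\sum_{i\in J}\|y^{*}_{i}\|\leq f(\bar x)-f^{*}\leq\frac{\bar\alpha\rho^{2}}{N}.
$$
\end{corollary}
{\bf Proof.} Apply parts (iii) and (i) of Theorem \ref{thm:1} and the inequality
$f(\bar x)+\sum_{i\in J}\langle y^{*}_{i},A_{i}\bar x-b_{i}\rangle\geq f^{*}$.
\QED

With $\beta=1/l$ we can take $\bar\alpha=2$. Then the superfluous constraints enter these estimates only
through $\log l$, and no norm of the current constraint matrix has to be evaluated.


\section{Application to multi-agent optimization problems}\label{sc:4}

We turn to the problem
\begin{equation} \label{eq:4.1}
 \min \to \Big\{\sum_{j\in M}f_{j}(v) \ \Big| \ v\in\bigcap_{j\in M}X_{j}\Big\},
\end{equation}
where $m\geq2$ and the pair $(f_{j},X_{j})$ is private to agent $j$. We give each agent a copy $x_{j}$ of
$v$ and set $f(x)=\sum_{j}f_{j}(x_{j})$, $X=X_{1}\times\dots\times X_{m}$. The set $L$ consists of all pairs of
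agents. A pair (link) $i=(u,v)$, taken in any fixed order, corresponds to the constraint
$$
A_{i}x=(x_{u}-x_{v})/2=\mathbf{0}.
$$
Time is divided into rounds, and $I_{k}$ is the set of links that work in round $k$. A working link transmits
in both directions, and an agent can tell its neighbours apart.
\begin{enumerate}
\item[{\bf (B1)}] The functions $f_{j}:\mathbb{R}^{n}\to\mathbb{R}$ are convex, and the sets $X_{j}$ are convex and closed.
The agents know a number $\nu\geq m$.
\item[{\bf (B2)}] For any $T$ consecutive rounds, the links that persist on them form a connected graph
on $M$ of diameter at most $d$, where $d\leq\nu$.
\end{enumerate}
Following \cite{JY20}, we call the graph in (B2) the backbone. It changes with time, and the agents are not told
which links belong to it.

For compact sets $X_{j}$, Method (DPM) takes the following form.

\medskip
\noindent {\bf Method (DPMI).} Agent $u$ keeps a point $x_{u}$, a number $\alpha_{u}$, and a pair
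$(y_{uv},\beta_{uv})$ for each agent $v$ it has met. The initial values are $\alpha_{u}=\nu\beta$,
$y_{uv}=\mathbf{0}$, $\beta_{uv}=\beta$. In round $k$ it acts as follows.

{\em Step 1:} It finds and broadcasts the minimizer $x^{k}_{u}$ over $X_{u}$ of
$$
f_{u}(x_{u})+0.5\sum_{v}\langle 2y^{k-1}_{uv}-y^{k-2}_{uv},x_{u}\rangle+0.5\alpha_{u}\|x_{u}-x^{k-1}_{u}\|^{2}.
$$

{\em Step 2:} For each $v$ with $\|y^{k-1}_{uv}\|>3\rho\beta_{uv}$ it sets $y^{k}_{uv}=\mathbf{0}$, adds
$\beta_{uv}$ to $\alpha_{u}$, and then doubles $\beta_{uv}$.

{\em Step 3:} For each other $v$ it sets $y^{k}_{uv}=y^{k-1}_{uv}+\beta_{uv}(x^{k}_{u}-x^{k}_{v})/2$ if it has heard
$v$ in this round, and $y^{k}_{uv}=\mathbf{0}$ if it has not.
\medskip

Both ends of a link make the same decisions, so that $y_{vu}=-y_{uv}$ and $\beta_{vu}=\beta_{uv}$ at all times.

Theorem \ref{thm:1} (iii) holds for each link separately. We can therefore add its estimates along paths, and the
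paths may change.

\begin{definition} \label{def:2}
A piece is an oriented link together with an interval on which this link persists. A route from $u$ to $v$ over an
interval $\Delta$ is a family of pieces, with intervals contained in $\Delta$, such that for each $k\in\Delta$ the
pieces whose intervals contain $k$ form a path from $u$ to $v$. We denote by $Q(\Delta)$ the least number such that every
two agents are joined by a route over $\Delta$ with at most $Q(\Delta)$ pieces.
\end{definition}

We set $Q(\Delta)=\infty$ if some pair has no route. Under (B2), shortest paths in the backbones give
\begin{equation} \label{eq:4.2}
Q(\Delta)\leq d\lceil|\Delta|/T\rceil.
\end{equation}

\begin{lemma} \label{lm:2}
Let (A1)--(A2) hold and let (DPMI) work on an interval $\Delta$ of $N$ rounds. Then
$$
\|\bar x_{u}-\bar x_{v}\|\leq 2Q(\Delta)(6h+11)\rho/N \quad \forall u,v\in M.
$$
\end{lemma}
{\bf Proof.} For each $k$, write $x^{k}_{u}-x^{k}_{v}$ as the sum of the differences along the current path of a route.
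Sum over $k\in\Delta$ and apply Theorem \ref{thm:1} (iii) to each piece.
\QED

If one backbone lasts for ever, then $Q(\Delta)\leq d$, and the disagreement in (DPMI) is $O(dh\rho/N)$.
For finite $T$ the bound does not tend to zero. However, a fixed reduction of the error is sufficient for restarts.
We first apply them to finding the average $\mu$ of given vectors $w_{j}\in\mathbb{R}^{n}$, $j\in M$.

\medskip
\noindent {\bf Method (AVM).} The agents are given a cycle length $N$ and a positive number
$\sigma_{0}\geq\max_{j}\|w_{j}-\mu\|$. They set $\sigma=\sigma_{0}$, $c_{j}=w_{j}$, and repeat the following cycle.

{\em Step 1:} Make $N$ rounds of (DPMI) with
$$
f_{j}(x_{j})=0.5\|x_{j}-w_{j}\|^{2}, \quad X_{j}=\{x_{j} \ | \ \|x_{j}-c_{j}\|\leq2\sigma\},
$$
$x^{0}_{j}=c_{j}$, $\rho=4\sigma$, and $\beta=1/\nu$.

{\em Step 2:} Replace $c_{j}$ with $\bar x_{j}$, $w_{j}$ with $w_{j}-0.5\sum_{v}\bar y_{jv}$, and $\sigma$ with $\sigma/2$.
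\medskip

Step 2 replaces $w$ with $w-A^{\top}\bar y$, which does not change the average. Thus the flow found in a cycle is kept by
the agents, and the links that carried it are no longer needed.

\begin{theorem} \label{thm:2} Let $\nu\geq m$.
\begin{description}
\item{(i)} Suppose that the interval $\Delta$ of each cycle of (AVM) satisfies
\begin{equation} \label{eq:4.3}
2000\,Q(\Delta)\log(2\nu^{2}N)\leq N.
\end{equation}
Then after $t$ cycles $\|c_{j}-\mu\|\leq2^{-t}\sigma_{0}$ for all $j\in M$.
\item{(ii)} Set $C=10^{5}$. Condition (\ref{eq:4.3}) is fulfilled if (B2) holds,
$$
T\geq Cd\log\nu, \quad \mbox{and} \quad Cd\log\nu\leq N\leq2C\nu^{2}.
$$
In particular, with $N=\lceil Cd\log\nu\rceil$ every agent attains the accuracy $\varepsilon\sigma_{0}$,
$\varepsilon\leq1/2$, in $O(d\log\nu\,\log(1/\varepsilon))$ rounds.
\end{description}
\end{theorem}
{\bf Proof.} We show that at the beginning of each cycle
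\begin{equation} \label{eq:4.4}
\max_{j\in M}\|c_{j}-\mu\|\leq\sigma, \qquad \sum_{j\in M}\|w_{j}-\mu\|\leq m\sigma.
\end{equation}
This is true for the first cycle. Suppose that it is true for the current one. Then each $X_{j}$ contains the ball
of radius $\sigma$ around $\mu$ and lies in the ball of radius $3\sigma$ around $\mu$. Hence (A1)--(A2) hold
and $f^{*}=f(\mu,\dots,\mu)$. Set $w'=w-A^{\top}\bar y$. The blocks of $A^{\top}\bar y$ sum to zero, so
\begin{align}
f(x)-f^{*}&=\sum_{j\in M}\left\{0.5\|x_{j}-\mu\|^{2}-\langle w_{j}-\mu,x_{j}-\mu\rangle\right\}, \label{eq:4.5}\\
\mathcal{L}(x,\bar y)-f^{*}&=\sum_{j\in M}\left\{0.5\|x_{j}-\mu\|^{2}-\langle w'_{j}-\mu,x_{j}-\mu\rangle\right\}. \label{eq:4.6}
\end{align}
From (\ref{eq:4.4}) and (\ref{eq:4.5}) we have $f^{*}-f^{**}\leq3m\sigma^{2}\leq m\rho^{2}/2$.
Also, $\bar\alpha=m$, and $N\geq2000$ by (\ref{eq:4.3}). It follows that
$$
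h\leq\log(1+\nu m+\nu mN)\leq\log(2\nu^{2}N), \qquad 6h+11\leq7\log(2\nu^{2}N).
$$
Now Lemma \ref{lm:2} and (\ref{eq:4.3}) give
\begin{equation} \label{eq:4.7}
\|\bar x_{u}-\bar x_{v}\|\leq56\sigma/2000\leq\sigma/32 \quad \forall u,v\in M.
\end{equation}
Since $\sum_{j}(w_{j}-\mu)=\mathbf{0}$, we obtain
$$
\sum_{j\in M}\langle w_{j}-\mu,\bar x_{j}-\mu\rangle
=\sum_{j\in M}\langle w_{j}-\mu,\bar x_{j}-\bar x_{1}\rangle\leq m\sigma^{2}/32.
$$
Take $s\in[0,\sigma]$ and $x_{j}=\mu+sp_{j}$, where $p_{j}$ is a unit vector with
$\langle w'_{j}-\mu,p_{j}\rangle=\|w'_{j}-\mu\|$. Then $x\in X$. We apply Theorem \ref{thm:1} (i) to this point and note that
$\bar\alpha\rho^{2}/N\leq m\sigma^{2}/32$. In view of (\ref{eq:4.5}) and (\ref{eq:4.6}), the result is
\begin{equation} \label{eq:4.8}
0.5\sum_{j\in M}\|\bar x_{j}-\mu\|^{2}+s\sum_{j\in M}\|w'_{j}-\mu\|\leq m\left(s^{2}/2+\sigma^{2}/16\right).
\end{equation}
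Setting $s=\sigma/2$ gives $\sum_{j}\|w'_{j}-\mu\|\leq3m\sigma/8$. Setting $s=0$ shows that
$\|\bar x_{j}-\mu\|\leq\sigma/\sqrt{8}$ for at least one $j$. By (\ref{eq:4.7}), we then have
$\|\bar x_{j}-\mu\|\leq\sigma/2$ for all $j$. Therefore, (\ref{eq:4.4}) holds for the next cycle, and part (i) is true.

Under the conditions of (ii), inequality (\ref{eq:4.2}) gives
$$
Q(\Delta)/N\leq d/N+d/T\leq2/(C\log\nu),
$$
whereas $\log(2\nu^{2}N)\leq(6+\log C)\log\nu$. Since $4000(6+\log C)\leq C$, we obtain (\ref{eq:4.3}).
\QED

Condition (\ref{eq:4.3}) is much weaker than that of part (ii). It asks only that any two agents be joined by a short path whose
links are replaced at an average rate of at most a small multiple of $1/\log(\nu N)$ per round. Different paths, and different parts of
one path, may be repaired at different moments.

If $d$ is unknown, the agents can repeat the whole computation from the original data with
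$N=2,4,8,\dots$, up to $2C\nu^{2}$. Every run with $N\geq Cd\log\nu$ is successful. So the result of the last completed run
becomes correct after the same number of rounds, up to a constant factor, and remains correct.

Real-valued messages are not necessary.

\begin{corollary} \label{cor:2}
Let $n=1$, let (B2) hold with $T\geq Cd\log\nu$, and let $N=\lceil Cd\log\nu\rceil$.
Then Theorem \ref{thm:2} remains true if each broadcast has only $\lceil\log(20N)\rceil$ bits besides the name of the sender.
If the inputs are integers bounded by a fixed power of $\nu$, every agent finds their exact average in
$O(d\log^{2}\nu)$ rounds. If one agent is distinguished, the same is true for their sum and for the number $m$.
\end{corollary}
{\bf Proof.} Let agent $u$ round $x^{k}_{u}$ to the nearest multiple $q_{u}\zeta$ of $\zeta=\rho/(5N)$, and let both ends of a link use
the residual $(q_{u}-q_{v})\zeta/2$. Then (\ref{eq:3.1}) holds. By (\ref{eq:4.4}), $|x^{k}_{u}-x^{k}_{v}|\leq6\sigma$, hence
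$|q_{u}-q_{v}|<10N$. So it suffices to send $q_{u}$ modulo $20N$. The average of integers is a fraction with denominator
at most $\nu$, and two such fractions differ by at least $\nu^{-2}$. It is therefore determined after $O(\log\nu)$ cycles.
Averaging the indicator of the distinguished agent gives $1/m$.
\QED

We return to problem (\ref{eq:4.1}), where the sets $X_{j}$ may be unbounded. Write $|x|=\|x\|/\sqrt{m}$, and let
$\pi(x)$ be the vector whose blocks all equal the average of the blocks of $x$.
\begin{enumerate}
\item[{\bf (B3)}] There exist $x^{*}=(v^{*},\dots,v^{*})\in X$ and $g^{*}\in\mathbb{R}^{mn}$ with $\pi(g^{*})=\mathbf{0}$ such that
$f(x)\geq f(x^{*})+\langle g^{*},x-x^{*}\rangle$ for all $x\in X$. The agents know positive numbers
$R\geq\|v^{*}\|$ and $G\geq|g^{*}|$.
\end{enumerate}
This means that a Lagrangian saddle point exists, and then $f(x^{*})=f^{*}$. For instance, (B3) holds if all $X_{j}=\mathbb{R}^{n}$,
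all $f_{j}$ are Lipschitz with constant $G$, and there is a solution of norm at most $R$. We call $x\in X$ an
{\em $\varepsilon$-solution} if
$$
-\varepsilon\leq (f(x)-f^{*})/m\leq\varepsilon \quad \mbox{and} \quad G\,|x-\pi(x)|\leq\varepsilon.
$$

We insert (AVM) into the Douglas--Rachford scheme \cite{LM79}. Set $\gamma=R/G$, $K=\lceil6RG/\varepsilon\rceil$,
$z^{0}=\mathbf{0}$, and for $t=1,\dots,K$ take
\begin{equation} \label{eq:4.9}
p^{t}={\rm argmin}\{f(x)+0.5\gamma^{-1}\|x-z^{t-1}\|^{2} \ | \ x\in X\}, \qquad z^{t}=z^{t-1}+c^{t}-p^{t}.
\end{equation}
Here $c^{t}$ is the result of $\lceil\log(4K\sqrt{\nu})\rceil$ cycles of (AVM) applied to $w=2p^{t}-z^{t-1}$ with
$\sigma_{0}=4R\sqrt{\nu}$ and $N=\lceil Cd\log\nu\rceil$. Each agent finds its block of $p^{t}$ without communication.

\begin{theorem} \label{thm:3}
Let (B1)--(B3) hold, $T\geq Cd\log\nu$, and $0<\varepsilon\leq RG$. Then $\bar p=K^{-1}\sum_{t=1}^{K}p^{t}$ is an
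$\varepsilon$-solution. It is found in
$$
O\left(d\,\frac{RG}{\varepsilon}\,\log\nu\,\log\frac{\nu RG}{\varepsilon}\right)
$$
rounds, with $K$ proximal steps for each function $f_{j}$.
\end{theorem}
{\bf Proof.} Let $\tilde c^{t}=\pi(2p^{t}-z^{t-1})$ and $\tilde z^{t}=z^{t-1}+\tilde c^{t}-p^{t}$. The maps
$z^{t-1}\mapsto2p^{t}-z^{t-1}$ and $z^{t-1}\mapsto\tilde z^{t}$ are nonexpansive; see \cite{LM79}. By (B3), they send
$z^{*}=x^{*}+\gamma g^{*}$ to $x^{*}-\gamma g^{*}$ and to $z^{*}$, respectively. Note that $|z^{*}|\leq2R$.

Suppose that $|z^{t-1}-z^{*}|\leq3R$. Then $|2p^{t}-z^{t-1}-x^{*}|\leq4R$, so the number $\sigma_{0}$ is admissible, and Theorem
\ref{thm:2} gives $|z^{t}-\tilde z^{t}|=|c^{t}-\tilde c^{t}|\leq R/K$. By induction,
$|z^{t}-z^{*}|\leq2R+tR/K\leq3R$ for all $t\leq K$. In particular, $|z^{t}-x^{*}|\leq4R$.

The vector $2p^{t}-z^{t-1}-\tilde c^{t}$ is orthogonal to $\tilde c^{t}-x^{*}$. Adding this relation to the optimality
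condition in (\ref{eq:4.9}), we have
$$
\gamma\{f(p^{t})-f^{*}\}\leq\langle z^{t-1}-p^{t},p^{t}-x^{*}\rangle
=\langle z^{t-1}-\tilde z^{t},\tilde z^{t}-x^{*}\rangle.
$$
Hence
$$
2\gamma\{f(p^{t})-f^{*}\}/m\leq|z^{t-1}-x^{*}|^{2}-|\tilde z^{t}-x^{*}|^{2}
\leq|z^{t-1}-x^{*}|^{2}-|z^{t}-x^{*}|^{2}+8R^{2}/K.
$$
Summation gives $(f(\bar p)-f^{*})/m\leq4.5RG/K\leq\varepsilon$. Next,
$$
K|\bar p-\pi(\bar p)|\leq\Big|\sum_{t=1}^{K}(p^{t}-\tilde c^{t})\Big|\leq|z^{K}|+R\leq6R,
$$
so that $G|\bar p-\pi(\bar p)|\leq\varepsilon$. Finally, (B3) yields
$(f(\bar p)-f^{*})/m\geq-G|\bar p-\pi(\bar p)|$. The number of rounds is $KN\lceil\log(4K\sqrt{\nu})\rceil$.
\QED


\section{Lower bounds and short persistence}\label{sc:5}

We now show that the factor $d$ cannot be reduced and that a backbone must last for about $d$ rounds.
Let $m$ be divisible by three. Denote by $M'$ and $M''$ the first and the last third of the agents. We say that a network
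has {\em delay} $P$ if its rounds split into successive sweeps of length $P$ with the following property. No chain of messages
within an odd sweep leads from $M'$ to $M''$, and none within an even sweep leads from $M''$ to $M'$.
The fixed path $1,2,\dots,m$ has $d=m-1$ and delay $m/3$.

\begin{lemma} \label{lm:3}
Let $T\geq1$ and $q\geq4$ be integers and $m=3qT$. There is a network with vertex degrees at most $6$ and delay
$P\geq m/6$ that satisfies (B2) with $d\leq2T+2\log m$. The Laplacian of each of its backbones has
second smallest eigenvalue $\lambda_{2}\geq1/(8mT)$.
\end{lemma}
{\bf Proof.} For $a=q,\dots,2q-2$ let the tree $\mathcal{H}_{a}$ consist of three parts:
a binary tree on $\{1,\dots,aT\}$ with root $aT$, the path $aT,aT+1,\dots,(a+2)T$, and a binary tree on
$\{(a+2)T,\dots,m\}$ with root $(a+2)T$. In the binary trees all levels except the last are full.
The degrees in $\mathcal{H}_{a}$ are at most $3$, and its diameter is at most $2T+2\log m$.

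Stage $a$ consists of $T$ rounds with the graph $\mathcal{H}_{a}\cup\mathcal{H}_{a+1}$. An odd sweep runs through the stages
$a=q,\dots,2q-3$, and an even sweep runs through them in reverse order. Thus $P=(q-2)T\geq m/6$.
Any two successive stages share one of the trees, which gives (B2).

In stage $a$, a link that does not join consecutive numbers lies within $\{1,\dots,(a+1)T\}$ or within $\{(a+2)T,\dots,m\}$.
So during this stage messages from the first set do not get beyond agent $(a+2)T$, and messages from the second set do not get below
agent $(a+1)T$. By induction over the stages, in an odd sweep messages from $M'$ do not get beyond agent $(2q-1)T$. In an even
sweep messages from $M''$ do not get below agent $(q+1)T$. Hence the network has delay $P$.

To estimate $\lambda_{2}$, take numbers $\xi_{j}$, $j\in M$. In either binary tree, an edge at depth $t\geq1$ has at most
$2^{1-t}m$ vertices below it. Apply the Cauchy--Schwarz inequality with weights $2^{-t/2}$ along the paths to the root.
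It shows that the sum of $(\xi_{j}-\xi_{\rm root})^{2}$ over this binary tree is at most $4m$ times the sum of
the squared differences over its edges. The two roots are joined by $2T$ edges, therefore
$$
\sum_{j\in M}(\xi_{j}-\xi_{aT})^{2}\leq8mT\sum_{(u,v)\in\mathcal{H}_{a}}(\xi_{u}-\xi_{v})^{2},
$$
which gives the required bound.
\QED

By a {\em span method} we mean one in which the agents start from zero vectors and obtain new vectors only by
linear combinations, by proximal steps for their own pairs $(f_{j},X_{j})$, and from their neighbours. Local work and the
size of messages are unrestricted. The method of Theorem \ref{thm:3} is of this kind.

\begin{theorem} \label{thm:4}
Suppose that a network has delay $P$.
\begin{description}
\item{(i)} For every averaging method there are inputs with $\max_{j}\|w_{j}-\mu\|\leq\sigma_{0}$ such that after $P$ rounds the
root mean square error of the agents from $M''$ is at least $\sigma_{0}/4$. For a randomized method this holds in expectation.
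\item{(ii)} For $0<\varepsilon\leq RG/12$ there is a problem (\ref{eq:4.1}) satisfying (B1) and (B3) on which every span method needs
at least $PRG/(24\varepsilon)$ rounds to find an $\varepsilon$-solution.
\end{description}
\end{theorem}
{\bf Proof.} Take $n=1$. Compare the zero input with the input equal to $1.5\sigma_{0}$ on $M'$ and to zero elsewhere. Both are
admissible, and their averages differ by $\sigma_{0}/2$. During the first sweep the agents from $M''$ cannot distinguish
them. This proves (i).

For (ii), take $n=\lfloor RG/(3\varepsilon)\rfloor\geq4$, $\theta=R/\sqrt{n}$, and $f_{j}\equiv0$. Set
\begin{align*}
X_{j}&=\{v\in\mathbb{R}^{n} \ | \ v_{1}=\theta,\ v_{2}=v_{3},\ v_{4}=v_{5},\dots\} && \mbox{for } j\in M',\\
X_{j}&=\{v\in\mathbb{R}^{n} \ | \ v_{1}=v_{2},\ v_{3}=v_{4},\dots\} && \mbox{for } j\in M'',
\end{align*}
and $X_{j}=\mathbb{R}^{n}$ otherwise. Then (B3) holds with $v^{*}=(\theta,\dots,\theta)$ and $g^{*}=\mathbf{0}$.

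A projection onto $X_{j}$ increases the number of the last nonzero coordinate by at most one. A new odd coordinate can appear
only in $M'$, and a new even one only in $M''$. Three new coordinates in one sweep would require chains of messages in both
directions. So each sweep adds at most two coordinates. After $\lfloor(n-1)/2\rfloor\geq RG/(24\varepsilon)$ sweeps the
$n$-th coordinate of every vector is still zero.

Let $x\in X$ be such a point, $u\in M'$, and $v\in M''$. Following the equations that define $X_{u}$ and $X_{v}$ alternately,
from the first coordinate to the last, we see that
$\theta\leq\|x_{u}-x_{v}\|_{1}\leq\sqrt{n}\,\|x_{u}-x_{v}\|$. There are $m/3$ disjoint pairs $(u,v)$, hence
$$
|x-\pi(x)|^{2}\geq\frac{\theta^{2}}{6n}=\frac{R^{2}}{6n^{2}}>\frac{\varepsilon^{2}}{G^{2}},
$$
and $x$ is not an $\varepsilon$-solution.
\QED

For the fixed path, Theorem \ref{thm:4} shows that the bounds of Theorems \ref{thm:2} and \ref{thm:3} are optimal up to
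logarithms. Together with Lemma \ref{lm:3} it also reveals a threshold. If $T\geq Cd\log\nu$, the cost of averaging depends on the
number of agents only logarithmically. If $T\leq d/2-\log m$, it may be $m/6$, even for bounded degrees.

Below the threshold the complexity is described by a condition number. In this case it suffices to erase all the multipliers periodically.

\begin{proposition} \label{pro:2}
Let $T\geq1$. Suppose that the vertex degrees never exceed $\delta$ and that each backbone has $\lambda_{2}\geq\delta/\chi$, where
$\chi\geq1$. If the agents know $T$, $\delta$, and $\chi$, they can halve $\|x-\pi(x)\|$, keeping $\pi(x)$ unchanged, in
$O(\sqrt{\chi}+\chi/T)$ rounds.
\end{proposition}
{\bf Proof.} Run (DPM) with $f\equiv0$, $X=\mathbb{R}^{mn}$, exact residuals, $\alpha_{j}\equiv1$, $\beta=1/(2\delta)$, and without
rule (a). The vector $u^{k}$ is supported on $I_{k-1}\cup I_{k}$, so Lemma \ref{lm:1} (ii) applies.
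By the remark after Proposition \ref{pro:1}, we have $U\leq2\|x^{0}-x^{\circ}\|^{2}$, where $x^{\circ}=\pi(x^{0})$.
Also, $\pi(x^{k})=x^{\circ}$ for all $k$.

Set $\tau=\min\{T,\lceil\sqrt{\chi}\,\rceil\}$ and $q=\lceil64\chi/\tau^{2}\rceil$. Let the run consist of intervals
$\Delta_{1},\dots,\Delta_{q}$ of length $\tau$, each followed by one round in which all links are ignored. Put
$z_{a}=\sum_{k\in\Delta_{a}}(x^{k}-x^{\circ})$. In the round after $\Delta_{a}$ we have $u_{i}=-\beta A_{i}z_{a}$ for every link $i$ that
persists on $\Delta_{a}$. This round contributes at least $\beta\lambda_{2}\|z_{a}\|^{2}/4\geq\|z_{a}\|^{2}/(8\chi)$ to $U$. Hence
$\sum_{a}\|z_{a}\|^{2}\leq16\chi\|x^{0}-x^{\circ}\|^{2}$. The mean $\hat x$ of the points $x^{k}$ over all the intervals $\Delta_{a}$ satisfies
$$
\|\hat x-x^{\circ}\|\leq\frac{\sqrt{16q\chi}}{q\tau}\,\|x^{0}-x^{\circ}\|\leq\frac12\|x^{0}-x^{\circ}\|,
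$$
and the run has $q(\tau+1)=O(\sqrt{\chi}+\chi/T)$ rounds.
\QED

Neither term of this bound can be removed. The fixed path has $\chi=O(m^{2})$, the network of Lemma \ref{lm:3} admits
$\chi=48mT$, and both have delay of order $m$.

Several elements of our construction are known. Rule (b) is taken from \cite{Kon22}, and rule (a) applies the same operation to
available constraints. The extrapolation in Step 1 follows \cite{CP11}, and the diagonal stepsize bound of Lemma \ref{lm:1} (ii)
follows \cite{PC11}. Raising the penalties of individual constraints goes back to Powell \cite{Pow69}. For a fixed linear system
on a box, a rate of order $N^{-1}$ in the maximum norm, up to logarithms, was obtained by Sherman \cite{She17} by means of area convexity.
The idea of weighting the primal metric by dual quantities is borrowed from that work. Inner consensus rounds over changing
networks were used, for example, in \cite{AH16}. The chain of coordinates in Theorem \ref{thm:4} is a variant of that in \cite{AS15},
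and Lemma \ref{lm:3} adapts the moving bottlenecks of \cite{KGG21,MRK23}. Proposition \ref{pro:2} has the same form as the bound
of \cite{DNY26}, but it lets the graph change in every round and needs no announcement of changes.

As for averaging, the classical bounds for a fixed accuracy are of order $m^{2}$ on changing connected graphs \cite{NOO09} and of order
$m$ on fixed ones \cite{Ols17}. Under $T$-interval connectivity, all the inputs can be sent to all the agents in $O(m+m^{2}/T)$ rounds
\cite{KLO10}. Bounds without a term linear in $m$ were found by Jahja and Yu \cite{JY20}, whose work is the closest to Corollary \ref{cor:2};
see also \cite{HJS22} for constant $T$. Their algorithm stops without prior bounds on $d$ and $m$. Ours needs $\nu$, and it needs a
bound on $d$ in order to know when to stop.

Two questions remain open. We do not know whether the factor $\log\nu$ in the condition on $T$ is necessary when messages are short.
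Also, the restarts in Theorem \ref{thm:2} use the structure of the consensus constraints, so for a general matrix $A$
we have proved convergence only with a permanent basic set.


\end{document}
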